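# Policy Transfer for Bounded-Cut Labelings via Graph Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Zhou's policy-transfer theorems for self-directed learning of bounded-cut graph labelings. For every $r\ge2$ and $D\ge1$, we construct one connected simple unweighted instance with the following property. Enlarging the palette from $r$ labels to any $s>r$ raises the minimax mistake bound by exactly $D$, and every optimal $s$-label policy incurs the whole increase on some $r$-label target. This was known, through separate constructions, when $s=r+1$ or $D=1$, and one case relied on an exhaustive computation. Our proof encodes proper colorings of a small graph and uses only direct counts of cut edges and mistakes. It also answers Zhou's question about nonadjacent palettes and reproves that every stabilization threshold occurs.

**Keywords:** self-directed learning; bounded cuts; policy transfer; graph coloring.

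## 1 Introduction

Suppose a program sorts a collection of linked documents by topic. It picks a document, guesses its topic, and is corrected when wrong. The program has been tuned to a long list of topics, but the collection happens to use only the first few. How many additional corrections can the unused topics cause?

Zhou (2026) studies this question in the following model. A finite connected simple graph $G=(V,E)$ with edge weights $w$ and a budget $\gamma\ge0$ are known to the learner. The graph is *unweighted* if every weight is one. For a palette $[q]=\{1,\dots,q\}$, the *cut cost* and the class of *feasible* labelings are

$$C_G(h)=\sum_{uv\in E}w_{uv}\mathbf 1\{h(u)\ne h(v)\},\qquad \mathcal H^{(q)}_\gamma(G)=\{h:V\to[q]: C_G(h)\le\gamma\}.$$

A *$q$-label policy* $A$ is a deterministic adaptive rule that selects an unqueried vertex, predicts a label in $[q]$, and sees the target's label there, until no vertex remains. Let $M(A,h)$ count its mistakes on target $h$. For $r\le q$, put

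$$L_r(A)=\max_{h\in\mathcal H^{(r)}_\gamma(G)}M(A,h).$$

The minimax value $m_q$ is the least $L_q(A)$ over $q$-label policies, and $\mathrm{Opt}_q$ is the set of policies attaining it. For $r<s$, the *transfer overheads* are

$$\Delta^-_{r\leftarrow s}=\min_{A\in\mathrm{Opt}_s}L_r(A)-m_r,\qquad \Delta^+_{r\leftarrow s}=\max_{A\in\mathrm{Opt}_s}L_r(A)-m_r.$$

The *stabilization threshold* $q_0$ is the least $q\ge2$ such that $m_s=m_q$ for all $s\ge q$.

### Main results

**One instance for all larger palettes.** The central separation in Zhou (2026) is that optimal policies can fail to transfer once the minimax values differ. It appears there in two forms, Theorems 4.1 and 4.6. We prove a statement containing both.

**Theorem 1.1.** *For all integers $r\ge2$ and $D\ge1$, there are a connected simple unweighted graph and a nonnegative integer budget such that, simultaneously for every $s>r$,*

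$$m_s=m_r+D,\qquad \Delta^-_{r\leftarrow s}=\Delta^+_{r\leftarrow s}=D.$$

The case $s=r+1$ is Zhou's Theorem 4.1, and the case $D=1$ is Zhou's Theorem 4.6. The remaining cases settle Open Problem 2 of that paper: $\Delta^-_{r\leftarrow s}$ is unbounded for every fixed $r\ge2$ and $s\ge r+2$.

**Stabilization thresholds.** Since the instance does not depend on $s$, we also recover Zhou's Theorem 3.5.

**Corollary 1.2.** *For every $k\ge2$, some connected simple unweighted graph and nonnegative integer budget have $q_0=k$. For $k\ge3$, one can also require $m_s=m_{k-1}+1$ for all $s\ge k$.*

### Relation to prior work

**Self-directed learning and cut budgets.** The protocol goes back to Goldman et al. (1993) and Goldman and Sloan (1994). Devulapalli and Hanneke (2024) characterize its multiclass mistake bound, and Sokolov et al. (2025) study it for convex labelings of graphs. Cesa-Bianchi et al. (2009) consider cut budgets on trees when an adversary chooses the order. The present model is that of Zhou (2026), who credits its proposal to Jesse Geneson.

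**The earlier proof.** The only previous proof we know is Zhou's. It treats three ranges of parameters by different means:

- Adjacent palettes use stars sharing one budget, with a coupling of two residual game values (Theorem 4.1 and Appendix B.1).
- Nonadjacent palettes with $r\ge3$ use a two-phase gadget (Lemma 4.3 and Appendix B.3).
- Nonadjacent palettes with $r=2$ use a thirteen-vertex weighted graph verified by computer (Lemma 4.5 and Appendix B.4).

The first two constructions assume that certain vertices have prescribed labels. Two further constructions remove that assumption (Lemma 3.4 and Appendices A.1 and B.2). We replace all five by one graph. Our argument has no prescribed labels, no evaluation of residual games, and no case distinction on $r$ or $s$.

**Borrowed ideas.** Several devices below come from Zhou's paper:

- bundles of two-edge paths that favor distinct endpoint labels and reveal those labels (Lemma 3.4);
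- nearly equal weights on the two edges of such a path (Theorem 3.5);
- two phases that demand conflicting predictions (Lemma 4.3);
- removal of weights by cliques (Proposition 3.3), which we reprove as Lemma 3.4.

We also use the folklore fact that, in a proper $r$-coloring of $K_{r+1}$ minus an edge, the nonadjacent pair must agree. The new step is to place the same kind of bundle on every edge of a coloring gadget. One count then controls the whole graph, and the palette enters only through the available proper colorings.

Section 2 builds the instance, and Section 3 proves Theorem 1.1. Appendix A, which is independent of the rest, shortens the proof of Zhou's exchange theorem.

## 2 Colorings and cut geometry

Fix $r\ge2$ and $D\ge1$, and put $n=r+2D+1$.

### 2.1 A coloring gadget

Let $F$ be the directed graph on the $n$ *centers*

$$a_1,\dots,a_r,\qquad t,\qquad x_1,y_1,\dots,x_D,y_D,$$

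with the following arcs, where $1\le j\le D$:

$$a_k\to a_i\ \ (i<k),\qquad t\to a_r,\qquad y_j\to a_i\ \ (i\ge2),\qquad x_j\to y_j,\qquad x_j\to a_i\ \ (i\ge3).$$

A coloring of $F$ is *proper* if the two ends of every arc differ.

In a proper coloring $h$ with $r$ labels, the $a_i$ use every label. This forces $h(y_j)=h(a_1)$, and then

$$h(x_j)=h(a_2)\ne h(a_1)\qquad(1\le j\le D).\tag{1}$$

An additional label permits $x_j$ to agree with $a_1$. Take distinct labels $c_1,\dots,c_{r+1}$ and give $a_i$ the color $c_i$. Call the $D+1$ sets $\{t\},\{x_1,y_1\},\dots,\{x_D,y_D\}$ *switches*, and put each in one of two states:

| state | $t$ | $x_j$ | $y_j$ |
|---|---|---|---|
| old | $c_1$ | $c_2$ | $c_1$ |
| fresh | $c_{r+1}$ | $c_1$ | $c_{r+1}$ |

Every combination of states is a proper coloring. The two states of a switch differ at each of its centers.

### 2.2 The weighted instance

Let $N$ be $4n$ times the number of arcs of $F$. Form an undirected weighted graph $J$ on the centers and $N$ new vertices, as follows.

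- Replace each arc $v\to u$ by a *bundle* of $4n$ *midpoints*. Join each midpoint to $v$ with weight $N+1$ and to $u$ with weight $N$. We call $v$ the *owner* of these midpoints, and regard every center as its own owner.
- Add the $D$ *light edges* $x_ja_1$, each of weight one.

The graph $J$ is connected and simple. Give it the budget

$$\gamma=N(N+1)-D-2.$$

For a labeling $h$ of $J$, let $Z=Z(h)$ count the midpoints that agree with their owners, and let $P=P(h)$ count the cut light edges. Call $h$ *regular* if it colors $F$ properly and every midpoint agrees with one of its two neighbors.

**Lemma 2.1.** *The following hold over every palette.*

*(i) A regular labeling is feasible if and only if $Z\ge D+2+P$.*

*(ii) A feasible labeling $h$ with $Z<2n$ is regular. Moreover, for every arc $v\to u$, more than half the midpoints of its bundle have label $h(u)$.*

*Proof.* In a regular labeling, each midpoint lies on exactly one cut edge. That edge has weight $N$ if the midpoint agrees with its owner, and $N+1$ otherwise. The cut cost is therefore $N(N+1)-Z+P$, which gives (i).

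For (ii), since $Z<2n$, more than $2n$ midpoints in every bundle disagree with their owner. If the two ends of a bundle agree, each of these midpoints lies on two cut edges, so the bundle has more than $4n$ cut edges. If the ends differ, every midpoint lies on a cut edge, so the bundle has at least $4n$.

Bundle edges weigh at least $N$ and $\gamma<N(N+1)$, so at most $N$ of them are cut. This is an average of at most $4n$ per bundle. Hence the ends of every bundle differ, and every midpoint lies on exactly one cut edge. Thus $h$ is regular, and each midpoint of $v\to u$ that disagrees with $v$ agrees with $u$. □

## 3 Policy transfer

The conflict between the palettes occurs at the centers $x_j$. With $r$ labels, (1) tells the learner to predict $h(a_2)$ there. With more labels, it is safer to predict $h(a_1)$. A mistake then cuts a light edge, and Lemma 2.1(i) compensates the learner with one more midpoint that agrees with its owner.

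### 3.1 Two policies

**Lemma 3.1.** *On $(J,\gamma)$, we have $m_r\le N-2D-1$, and $m_s\le N-D-1$ for every $s>r$.*

*Proof.* For $i\in\{1,2\}$, the policy $A_i$ visits the centers in the order

$$t,\ a_r,\ a_{r-1},\ \dots,\ a_1,\ x_1,\ y_1,\ \dots,\ x_D,\ y_D.$$

Immediately after each center, it queries all midpoints owned by that center and predicts the center's revealed label. It predicts $1$ at $t$ and $h(a_i)$ at every $x_j$. Any other center $u$ receives an arc $v\to u$ from its predecessor in the list. At $u$, the policy predicts the most frequent label in that bundle, breaking ties by the smallest label.

Let $h$ be feasible. Both policies make exactly $N-Z$ mistakes at midpoints. If $Z\ge2n$, their total loss is at most $N-2n+n\le N-2D-1$.

Suppose instead that $Z<2n$. By Lemma 2.1, $h$ is regular, $Z\ge D+2+P$, and every majority prediction is correct. The policy $A_1$ errs at exactly $P$ of the $x_j$, and possibly at $t$. Over any palette, therefore,

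$$M(A_1,h)\le N-Z+P+1\le N-D-1.$$

If $h$ is an $r$-label target, then (1) shows that $P=D$ and that $A_2$ is correct at every $x_j$. Hence

$$M(A_2,h)\le N-Z+1\le N-2D-1.$$

On such targets, all predictions of $A_2$ lie in $[r]$. □

### 3.2 One adversary

Partition the vertices of $J$ into $D+2$ *parts* according to their owners. The *base* $R$ consists of the vertices owned by $a_1,\dots,a_r$. The part $S_0$ consists of those owned by $t$, and $S_j$ of those owned by $x_j$ or $y_j$. We call $S_j$ old or fresh according to the state of its switch.

The adversary fixes $c_1,\dots,c_{r+1}$ in advance. It chooses the state of each switch at the first query in the corresponding part, after hearing the prediction. It answers by three rules.

1. A center receives its color from Section 2.1.
2. The first midpoint queried in each part receives its owner's color. So does the second midpoint queried in each old $S_j$ with $j\ge1$.
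3. Every other midpoint receives the color of one of its two neighbors, chosen to differ from the prediction.

The neighbors of a midpoint lie in its own part or in the base. Their colors are thus already determined and distinct, so rule 3 can always be followed. Note that *the first query in any part is answered with its owner's color*, by rule 1 or rule 2.

**Lemma 3.2.** *For any policy $A$ and any choices of states, the answers form a feasible labeling $h$, and $P(h)$ is the number of old parts among $S_1,\dots,S_D$. If $W$ is the number of parts whose first query is a mistake, then*

$$M(A,h)\ge N-D-2-P+W.\tag{2}$$

*Proof.* The labeling $h$ is regular, and $x_ja_1$ is cut exactly when $S_j$ is old. Rule 2 applies to exactly $D+2+P$ midpoints, so $h$ is feasible by Lemma 2.1(i). Since $A$ is deterministic, running it on the fixed target $h$ reproduces the same play. Each of the $N-D-2-P$ midpoints governed by rule 3 is a mistake, and none of them is the first query in its part. □

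**Proposition 3.3.** *On $(J,\gamma)$, for every $s>r$,*

$$m_r=N-2D-1,\qquad m_s=N-D-1,\qquad L_r(A)=m_s\quad\text{for all }A\in\mathrm{Opt}_s.$$

*Proof.* Given a policy $A$, let $v$ be its first query and $p$ its first prediction. Let $k\in[r]$ be the index for which the owner of $v$ has color $c_k$ when all switches are old.

*Lower palette.* Let $A$ be an $r$-label policy. Choose $c_1,\dots,c_r$ to be an ordering of $[r]$ with $c_k\ne p$, and make every switch old. The target uses only labels in $[r]$, with $P=D$ and $W\ge1$. By (2), $m_r\ge N-2D-1$, matching Lemma 3.1.

*Upper palette.* Let $A$ be an $s$-label policy. Choose distinct labels $c_1,\dots,c_{r+1}\in[s]$ as follows.

- If $v\in R\cup S_0$, let $c_1,\dots,c_r$ be an ordering of $[r]$ with $c_k\ne p$, and let $c_{r+1}=r+1$.
- Otherwise, take any choice with $c_k=p$.

At the first query in each of $S_0,\dots,S_D$, choose the old state unless it would make the prediction correct. In that case choose the fresh state. The two states differ at every center of the switch, so all $D+1$ of these queries are mistakes. If $v\in R$, the first query in the base is a mistake too. Thus (2) gives

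$$M(A,h)\ \ge\ (N-D-1)+(D-P)+\mathbf 1\{v\in R\}.\tag{3}$$

Since $P\le D$, this and Lemma 3.1 prove $m_s=N-D-1$.

*Transfer.* Suppose now that $A\in\mathrm{Opt}_s$. Then (3) forces $v\notin R$ and $P=D$, so $S_1,\dots,S_D$ are all old. If $v$ belonged to one of these parts, the choice $c_k=p$ would have made that part fresh. Hence $v\in S_0$. In that case $c_k\ne p$, so $S_0$ is old as well, and $\{c_1,\dots,c_r\}=[r]$.

The target $h$ therefore uses only labels in $[r]$, and $M(A,h)\ge m_s$ by (3). It follows that $m_s\le L_r(A)\le L_s(A)=m_s$. □

### 3.3 Removing the weights

The last step is Zhou's clique replacement.

**Lemma 3.4.** *There is a connected simple unweighted graph $G$ such that, for every $q$, the classes $\mathcal H^{(q)}_\gamma(G)$ and $\mathcal H^{(q)}_\gamma(J)$ correspond under a bijection that does not depend on $q$ and preserves the labels used. Every $q$-label policy on either graph yields one on the other that makes no more mistakes on any corresponding target.*

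*Proof.* Let $Q=\max\{\gamma+2,N+1\}$. Replace each vertex of $J$ by a clique of size $Q$, and each edge of weight $w$ by a matching of $w$ edges between the two cliques. A nonconstant labeling of a clique cuts at least $Q-1>\gamma$ edges. Feasible labelings are therefore constant on cliques. A labeling that is constant on cliques has the same cost as the labeling of $J$ it induces. This gives the bijection.

To run a policy for $J$ on $G$, make each prescribed prediction at one vertex of the appropriate clique, then copy the answer through the rest of that clique. To run a policy for $G$ on $J$, pass on its first query and prediction in each clique, and answer its later queries in that clique from memory. Neither simulation adds a mistake. □

*Proof of Theorem 1.1.* By Lemma 3.4, $(G,\gamma)$ and $(J,\gamma)$ have the same minimax values. Proposition 3.3 then gives $m_s=m_r+D$ for every $s>r$.

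Let $A$ be an optimal $s$-label policy on $G$. Its simulation $A'$ on $J$ is also optimal, so

$$m_s=L_r(A')\le L_r(A)\le L_s(A)=m_s.$$

Thus $L_r(A)-m_r=D$ for every $A\in\mathrm{Opt}_s$. □

*Proof of Corollary 1.2.* For $k\ge3$, apply Theorem 1.1 with $r=k-1$ and $D=1$. For $k=2$, a single edge with budget zero has $m_q=1$ for all $q\ge2$. □

## 4 Discussion

Each element of the construction has a specific purpose. The bundles restrict attention to proper colorings and let the learner read off the label at the far end of an arc. The light edges charge the adversary for each old pair $\{x_j,y_j\}$. The center $t$ handles the opening move: by the proof of Proposition 3.3, an optimal $s$-label policy on $J$ must begin in $S_0$. It therefore cannot spend its unavoidable first mistake on one of the other $D$ switches.

The number of additional labels is irrelevant because neither policy guesses an unseen label after the first round. Zhou's adjacent-palette policy instead predicts the unique new label by name, which ties that construction to $s=r+1$.

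### Interpretation and scope

Theorem 1.1 concerns deterministic policies, realizable targets, and unrestricted query order, exactly as the theorems it reproves do. Zhou's results on saturation bounds, transfer spectra, treewidth, local access, computational hardness, and agnostic regret are separate statements and are not treated here.

## 5 Conclusion

For any two nested palettes, optimality on the larger one can force an arbitrarily large excess loss on the smaller one. A single subdivided coloring gadget shows this, and the same gadget realizes every stabilization threshold above two.

### Open problems

1. **Relative overhead.** For fixed $r$, our instances have $m_r=\Theta(D^2)$. Can $\Delta^-_{r\leftarrow s}$ remain a constant fraction of $m_r$ as $m_r\to\infty$?
2. **Bounded degree.** Clique replacement creates vertices of large degree. For fixed $r<s$, is $\Delta^-_{r\leftarrow s}$ unbounded on unweighted graphs of bounded degree?

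## A The exchange theorem

Let $G$ have nonnegative edge weights. Fix a partial labeling, a completion $h^\star$ of minimum cut cost, and any other completion $g$. On the vertices where $h^\star$ and $g$ differ, keep the positive-weight edges that are uncut by at least one of the two labelings. Let $B_1,\dots,B_b$ be the resulting components. For $I\subseteq[b]$, let $h_I$ equal $g$ on $B_I=\bigcup_{i\in I}B_i$ and $h^\star$ elsewhere.

**Theorem A.1** (Zhou, 2026, Theorem 2.5). *If $I\subseteq K\subseteq[b]$, then $C_G(h_I)\le C_G(h_K)$. In particular, every $h_I$ is feasible if $g$ is, and every $h_I$ has minimum cost if $g$ does.*

The proof keeps Zhou's observation about edges between blocks and replaces the quadratic expansion of the cost by one uncrossing inequality.

*Proof.* We claim that

$$C_G(h_I)+C_G(h_{K\setminus I})\le C_G(h_K)+C_G(h^\star).$$

An edge with no end in $B_I$, or with no end in $B_{K\setminus I}$, contributes equally to both sides. Any other positive-weight edge joins two different blocks within $B_K$. It is cut by both $h^\star$ and $g$, so it contributes twice its weight to the right side. This proves the claim.

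Since $h_{K\setminus I}$ is a completion, $C_G(h_{K\setminus I})\ge C_G(h^\star)$, and so $C_G(h_I)\le C_G(h_K)$. Taking $K=[b]$ gives the last assertions. □
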